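\documentclass[reprint,aps,pra]{revtex4-1}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\s}{\bm{s}}
\newcommand{\sest}{\bm{s}^{\mathrm{est}}_N}
\newcommand{\strue}{\bm{s}^{\mathrm{true}}}
\newcommand{\starget}{\bm{s}^{\mathrm{target}}}
\newcommand{\Id}{\mathbf{Id}}
\newcommand{\Ids}{\mathbf{Id}_{\mathrm{s}}}
\newcommand{\Idp}{\mathbf{Id}_{\mathrm{p}}}
\newcommand{\kett}[1]{|#1\rangle\!\rangle}
\newcommand{\braa}[1]{\langle\!\langle #1|}

\begin{document}

\title{A Short Proof of Asymptotic Gauge Equivalence\\ in Regularized Self-Consistent Quantum Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The reliability of regularized self-consistent quantum tomography rests on a theorem of Sugiyama, Imori, and Tanaka.
It states that the predicted probabilities converge almost surely, that their error is eventually at most a constant times that of the empirical distributions, and that the estimates approach the gauge-equivalence class of the true operations.
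Here we derive the theorem from one deterministic inequality.
First, we obtain the convergence statements and the rate in a few lines.
Second, we prove the comparison with the empirical distributions, whose original proof uses a false lemma.
The comparison holds with constant $4$ whenever the data have at least three degrees of freedom, as they do in every self-consistently informationally complete experiment.
Finally, we show that this clause of the theorem is false with two or fewer degrees of freedom, so the restriction cannot be removed.
\end{abstract}

\maketitle

\section{Introduction}

Accurate quantum gates have to be characterized with state preparations and measurements that are themselves imperfect.
Self-consistent quantum tomography deals with this by estimating all of these operations together \cite{Merkel,Stark,LGST,GST}.
The data then determine the operations only up to a gauge transformation, and an estimator must choose among equivalent descriptions.

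Sugiyama, Imori, and Tanaka \cite{SIT} make this choice by adding a penalty to a least-squares fit over physical operations.
Their main result, Theorem~2 of Ref.~\cite{SIT}, describes the almost-sure behavior of this regularized self-consistent (RSC) estimator.
Its proof passes through three lemmas on bases, a lemma on empirical distributions, and three auxiliary theorems.
A note by Tanaka \cite{Tanaka} treats the consistency part for several estimators at once, without a uniform law of large numbers.

The delicate clause of the theorem says that the estimator's error is eventually at most a constant times the error of the empirical distributions.
Ref.~\cite{SIT} deduces it from the assertion that, after $N$ repetitions, the empirical error eventually stays above a multiple of $N^{-1/2}$.
That assertion is false for every experiment (Sec.~\ref{sec:original}).
The clause itself is false for very small experiments, so the theorem cannot be proved exactly as printed.

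\begin{table*}[t]
\centering
\begin{tabular}{|l||c|c|}
\hline
 & Ref.~\cite{SIT} & This paper\\
\hline\hline
Identifiability up to gauge & Three lemmas on bases & Two matrix identities\\
\hline
Convergence and rate & Three auxiliary theorems & One inequality\\
\hline
Comparison with empirical error & Rests on a false lemma & Same inequality and a hitting bound\\
\hline
\end{tabular}
\caption{Ingredients of the two proofs.}
\label{table:comparison}
\end{table*}

Here we give a shorter proof, summarized in Table~\ref{table:comparison}.
It proves every other clause under the original hypotheses, and it proves the comparison in the exact range of data dimensions in which it is true.
The main observation is that the regularization bias is bounded by an increment of a bounded monotone function.
These increments are summable over dyadic scales, which is just what the Borel--Cantelli lemma needs.

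Several ingredients are known.
The identifiability argument is the Gram-matrix argument of linear gate set tomography \cite{LGST}.
The concavity of the minimum value of a Tikhonov functional is standard \cite{ItoTakeuchi}.
The hitting bound belongs to the theory of the rate of escape of random walks \cite{DE,Kesten}.
We prove all three in the form needed.
Our contribution is to connect the last two through Eq.~(\ref{eq:key}) below, and to determine when the comparison holds.

Sec.~\ref{sec:setting} fixes the notation and Sec.~\ref{sec:results} states the results.
Sec.~\ref{sec:discussion} discusses the original proof and the hypotheses, and Sec.~\ref{sec:conclusion} concludes.
The proofs are in Appendices~\ref{app:1}, \ref{app:2}, and \ref{app:3}.

\section{Setting and Notation}\label{sec:setting}

The system has finite dimension $d\ge2$.
A set of operations $\s$ consists of a density matrix $\rho$, a POVM $\{\Pi_x\}_{x\in\mathcal X}$ with finitely many outcomes, and trace-preserving completely positive maps with Hilbert--Schmidt matrices $G_1,\dots,G_{n_{\mathrm g}}$.
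The physical sets form a compact convex subset $\mathcal S$ of a Euclidean space.
It contains the unknown set $\strue$ and the known set $\starget$.

For a possibly empty gate sequence $\bm i=(i_1,\dots,i_L)$, put $G^{\bm i}=G_{i_L}\cdots G_{i_1}$.
Outcome $x$ has probability
\begin{equation}
p^{\bm i}_x(\s)=\braa{\Pi_x}G^{\bm i}\kett{\rho}.
\end{equation}
The gauge-equivalence class $[\s]$ consists of the points of $\mathcal S$ that give the same probabilities as $\s$ for all sequences.
We write $\bm i\cup\bm j$ for $\bm i$ followed by $\bm j$.

A schedule $\Id$ is a finite nonempty set of sequences.
Let $\bm p(\s)$ be the vector of all $p^{\bm i}_x(\s)$ with $\bm i\in\Id$, and put $\bm p_*=\bm p(\strue)$.
Each sequence is run repeatedly, and all runs are independent.
The vector $\bm f_N$ lists the outcome frequencies in the first $N$ runs of each sequence.
We use the norm
\begin{equation}
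\|\bm v\|^2=\frac{1}{2|\Id|}\sum_{\bm i\in\Id}\sum_{x\in\mathcal X}(v^{\bm i}_x)^2,
\end{equation}
so that the loss of Ref.~\cite{SIT} is $\mathrm L(\bm u,\bm v)=\|\bm u-\bm v\|^2$.

Let $m_{\bm i}$ be the number of outcomes of $\bm i$ with positive true probability.
The number of degrees of freedom of the data is
\begin{equation}
D=\sum_{\bm i\in\Id}(m_{\bm i}-1).
\end{equation}
The process $W_N=N(\bm f_N-\bm p_*)$ is a random walk in a $D$-dimensional subspace.
Its steps are bounded and centered, with mean squared norm at most $1$.

We write $a_N\lesssim b_N$ if $a_N\le Cb_N$ for some $C$ and all large $N$.
In almost-sure statements, $C$ and the threshold for $N$ may depend on the data.

\section{Theoretical Results}\label{sec:results}

\subsection{Informational completeness and gauge equivalence}

Following Ref.~\cite{SIT}, we call $\Id$ \emph{self-consistently informationally complete} (SCIC) for $\s$ if there are sets of sequences $\Ids$ and $\Idp$ with the following properties.
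The states $G^{\bm i}\kett{\rho}$, $\bm i\in\Ids$, span the $d^2$-dimensional matrix space.
So do the effects $\braa{\Pi_x}G^{\bm j}$, $\bm j\in\Idp$, $x\in\mathcal X$.
Finally, $\Id$ contains
\begin{equation}
\bm i\cup\bm j\quad\text{and}\quad \bm i\cup(k)\cup\bm j
\end{equation}
for all $\bm i\in\Ids$, $\bm j\in\Idp$, and $1\le k\le n_{\mathrm g}$.
When no set is named, SCIC refers to $\strue$.

\begin{theorem}\label{thm:1}
Let $\Id$ be SCIC for $\s\in\mathcal S$, and let the matrices $G_k$ of $\s$ be invertible.
Then $\tilde{\s}\in\mathcal S$ belongs to $[\s]$ if and only if $\bm p(\tilde{\s})=\bm p(\s)$.
\end{theorem}

The proof is in Appendix~\ref{app:1}.
It needs no completeness assumption on $\tilde{\s}$.

\subsection{Asymptotically gauge-equivalent estimator}

The regularization function is, in Frobenius norms,
\begin{align}
R(\s,\s')={}&\frac12\|\rho-\rho'\|_2^2+\frac{1}{2|\mathcal X|}\sum_x\|\Pi_x-\Pi'_x\|_2^2\notag\\
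&+\frac{1}{2d^2}\sum_k\|G_k-G'_k\|_2^2 .
\end{align}
Put $R(\s)=R(\s,\starget)$ and $R_*=R(\strue)$.
Given $r_N>0$, which may depend on the data, an RSC estimate $\sest$ is any minimizer over $\mathcal S$ of
\begin{equation}\label{eq:objective}
\|\bm p(\s)-\bm f_N\|^2+r_NR(\s).
\end{equation}
The errors of interest are
\begin{equation}
e(\s)=\|\bm p(\s)-\bm p_*\|,\qquad \delta_N=\|\bm f_N-\bm p_*\|,
\end{equation}
and we abbreviate $e_N=e(\sest)$.

\begin{theorem}[Asymptotic gauge equivalence]\label{thm:2}
The following statements hold almost surely.
If $r_N\to0$, then
\begin{equation}\label{eq:consistency}
e_N\to0 .
\end{equation}
If $r_N\lesssim1/N$, then
\begin{equation}\label{eq:rate}
\max\{e_N,\delta_N\}\lesssim\sqrt{\frac{\ln\ln N}{N}} .
\end{equation}
If $r_N\to0$, $\Id$ is SCIC, and the true gates are invertible, then
\begin{equation}\label{eq:gauge}
\min\{R(\sest,\tilde{\s})\mid\tilde{\s}\in[\strue]\}\to0 .
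\end{equation}
If $r_N\lesssim1/N$ and either $\Id$ is SCIC or, more generally, $D\ge3$, then
\begin{equation}\label{eq:comparison}
e_N\le4\delta_N\quad\text{for all large }N.
\end{equation}
\end{theorem}

Appendix~\ref{app:2} contains the proof.
It starts from the inequality
\begin{equation}\label{eq:key}
e_N^2\le12\,\delta_N^2+4\,r_N\,w(1/r_N),
\end{equation}
where $w$ is a function that does not depend on the data.
\begin{itemize}
\item Eqs.~(\ref{eq:consistency}), (\ref{eq:rate}), and (\ref{eq:gauge}) follow because $w$ is bounded.
\item Eq.~(\ref{eq:comparison}) follows because $\sum_kw(2^k)$ is finite.
For $D\ge4$, the probability that the last term of Eq.~(\ref{eq:key}) exceeds $4\delta_N^2$ somewhere in a dyadic block of $N$ is controlled by one term of this series.
\end{itemize}
Every SCIC schedule has $D\ge4$.
The borderline case $D=3$ is the only place where we use an additional tool, the {\L}ojasiewicz inequality.

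Ref.~\cite{SIT} asserts $e_N\lesssim\delta_N$ with no condition on the schedule.
The next theorem, proved in Appendix~\ref{app:3}, shows that the condition $D\ge3$ is necessary.

\begin{theorem}\label{thm:3}
Let $D\le2$, $\bm p(\starget)\ne\bm p_*$, and $r_N=c/N$ with a constant $c>0$.
Then, almost surely, $e_N\lesssim\delta_N$ fails.
\end{theorem}

For an example with $D=1$, take a qubit, one identity gate, the computational-basis measurement, and $\Id=\{(1)\}$.
Let the target state be $|0\rangle\langle0|$ and the true state be $I/2$.

\section{Discussion}\label{sec:discussion}

\subsection{Relation to the original proof}\label{sec:original}

Lemma~4 of Ref.~\cite{SIT} claims that $N^{-1/2}\lesssim\delta_N$ almost surely.
In fact, for every schedule,
\begin{equation}
\liminf_{N\to\infty}\sqrt N\,\delta_N=0\quad\text{a.s.}
\end{equation}
To see this, fix $\epsilon>0$.
By the central limit theorem, $\Pr(\|W_N\|\le\epsilon\sqrt N)$ has a positive limit.
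The tail event $\{\liminf\|W_N\|/\sqrt N\le\epsilon\}$ therefore has positive probability, and Kolmogorov's zero-one law makes that probability one.
A bound of order $r_N$ on the squared bias is thus too weak to give the comparison, and this is why Eq.~(\ref{eq:key}) keeps the factor $w$.

A comparison in mean square does hold for all $D\ge1$.
In that case $\mathbb E\,\delta_N^2=v/N$ with $v>0$.
If $r_N\le c/N$ for a fixed $c$, then Eq.~(\ref{eq:key}) and $w\le R_*$ give $\mathbb E\,e_N^2\le(12+4cR_*/v)\,\mathbb E\,\delta_N^2$.

\subsection{Role of the assumptions}

Ref.~\cite{SIT} assumes invertible gates in its Theorem~1.
It uses that theorem to prove Eq.~(\ref{eq:gauge}), without repeating the assumption in the statement of its Theorem~2.
The assumption cannot be dropped.
Take a qubit, an informationally complete POVM, and four gates that replace their input by four linearly independent states.
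The sequences of length one and two form an SCIC schedule whose probabilities do not depend on $\rho$.
Let $\starget$ differ from $\strue$ only in $\rho$, and let $r_N=N^{-1/2}$.
Evaluating Eq.~(\ref{eq:objective}) at $\starget$ gives $R(\sest)\le\sqrt N\delta_N^2\to0$ almost surely.
So $\sest$ tends to $\starget$, which the empty sequence distinguishes from every point of the closed set $[\strue]$.

The special forms of $\bm p$ and $R$ matter little.
The proofs of Eqs.~(\ref{eq:consistency}) and (\ref{eq:rate}), and of Eq.~(\ref{eq:comparison}) for $D\ge4$, apply to any continuous model on a compact set with any continuous nonnegative penalty.

\section{Conclusion}\label{sec:conclusion}

We derived the asymptotic theory of the RSC estimator from one inequality for the minimum value of the noiseless problem.
Boundedness of that value gives convergence and the rate.
Summability of its increments gives the almost-sure comparison with the empirical distributions.
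All conclusions of the original theorem hold for SCIC experiments with invertible gates, and the comparison can fail only when the data have at most two degrees of freedom.

\appendix

\section{Proof of Theorem 1}\label{app:1}

\noindent\textbf{Proof} (Theorem~\ref{thm:1}):
One direction is the definition of $[\s]$.
For the other, suppose that $\bm p(\tilde{\s})=\bm p(\s)$.
Form a matrix $X$ from $d^2$ independent columns $G^{\bm i}\kett{\rho}$ with $\bm i\in\Ids$, and a matrix $Y$ from $d^2$ independent rows $\braa{\Pi_x}G^{\bm j}$ with $\bm j\in\Idp$.
Form $\tilde X$ and $\tilde Y$ from $\tilde{\s}$ with the same indices.
The entries of $YX$ and $YG_kX$ are probabilities in the schedule, so
\begin{equation}
\tilde Y\tilde X=YX,\qquad \tilde Y\tilde G_k\tilde X=YG_kX .
\end{equation}
The first identity shows that $\tilde X$ and $\tilde Y$ are invertible and that $A:=\tilde XX^{-1}=\tilde Y^{-1}Y$.
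The second then reads $\tilde G_k=AG_kA^{-1}$.

One column of $\tilde X=AX$ gives $G^{\bm i}A^{-1}\kett{\tilde\rho}=G^{\bm i}\kett{\rho}$, so $\kett{\tilde\rho}=A\kett{\rho}$.
For a fixed $\bm j\in\Idp$ and every $x$, equality of probabilities gives $\braa{\tilde\Pi_x}AG^{\bm j}X=\braa{\Pi_x}G^{\bm j}X$, so $\braa{\tilde\Pi_x}=\braa{\Pi_x}A^{-1}$.
Thus $A$ cancels from the probabilities of every sequence. $\square$

\section{Proof of Theorem 2}\label{app:2}

\subsection{The error inequality}

For $\lambda>0$, define
\begin{align}
\varphi(\lambda)&=\min_{\s\in\mathcal S}\{\lambda\,e(\s)^2+R(\s)\},\\
w(\lambda)&=\varphi(2\lambda)-\varphi(\lambda/4).
\end{align}

\begin{lemma}\label{lem:key}
Eq.~(\ref{eq:key}) holds for all data.
Moreover, $0\le w\le R_*$, the ratio $w(\lambda)/\lambda$ is nonincreasing, and $\sum_{k\in\mathbb Z}w(2^k)\le3R_*$.
\end{lemma}

\noindent\textbf{Proof} (Lemma~\ref{lem:key}):
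As a minimum of nondecreasing affine functions, $\varphi$ is nondecreasing and concave.
Taking $\s=\strue$ shows that $0\le\varphi\le R_*$.
This bounds $w$, and the series telescopes.
The ratio $w(\lambda)/\lambda$ is $7/4$ times the slope of the chord of $\varphi$ over $[\lambda/4,2\lambda]$, so it is nonincreasing.

The inequality $\|\bm a+\bm b\|^2\le2\|\bm a\|^2+2\|\bm b\|^2$ gives
\begin{equation}
\tfrac12e(\s)^2-\delta_N^2\le\|\bm p(\s)-\bm f_N\|^2\le2e(\s)^2+2\delta_N^2 .
\end{equation}
With $\lambda=1/r_N$, it follows that
\begin{align}
\varphi(\lambda/4)+\tfrac{\lambda}{4}e_N^2-\lambda\delta_N^2
&\le\lambda\big(\tfrac12e_N^2-\delta_N^2\big)+R(\sest)\notag\\
&\le\min_{\s\in\mathcal S}\{\lambda\|\bm p(\s)-\bm f_N\|^2+R(\s)\}\notag\\
&\le\varphi(2\lambda)+2\lambda\delta_N^2 .
\end{align}
Rearranging gives Eq.~(\ref{eq:key}). $\square$

\subsection{Proof of Eqs.~(\ref{eq:consistency}), (\ref{eq:rate}), and (\ref{eq:gauge})}

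By the law of the iterated logarithm \cite{Durrett}, a sum of $N$ bounded, centered, independent and identically distributed variables is almost surely $O(\sqrt{N\ln\ln N})$.
Applied to each coordinate of $W_N$, it gives $\delta_N^2\lesssim(\ln\ln N)/N$.
Lemma~\ref{lem:key} gives $e_N^2\le12\delta_N^2+4R_*r_N$.
Eqs.~(\ref{eq:consistency}) and (\ref{eq:rate}) follow.

By Eq.~(\ref{eq:consistency}), every limit point $\s$ of $\{\sest\}$ has $e(\s)=0$.
By Theorem~\ref{thm:1}, it lies in $[\strue]$.
Since $\mathcal S$ is compact, Eq.~(\ref{eq:gauge}) follows. $\square$

\subsection{Proof of Eq.~(\ref{eq:comparison}) for $D\ge4$}\label{app:comparison}

In this subsection, $C$ denotes positive constants that depend only on the schedule and $\bm p_*$.

\begin{lemma}\label{lem:hit}
If $D\ge3$, then for all integers $N\ge1$ and all $t\ge1$,
\begin{equation}
\Pr\big(\exists\,n\ge N:\|W_n\|\le t\big)\le C\,(t^2/N)^{D/2-1}.
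\end{equation}
\end{lemma}

\noindent\textbf{Proof} (Lemma~\ref{lem:hit}):
Put $\pi_\mu(k)=e^{-\mu}\mu^k/k!$.
In $n$ trials with $m$ positive probabilities $q_x$, the counts $(k_x)$ have probability $\prod_x\pi_{nq_x}(k_x)/\pi_n(n)$.
Stirling's formula gives $\pi_\mu(k)\le C\mu^{-1/2}$ and $1/\pi_n(n)\le Cn^{1/2}$, so this probability is at most $Cn^{-(m-1)/2}$.
Multiplying over the schedule, each value of $W_n$ has probability at most $Cn^{-D/2}$.
A value is determined by $D$ integer counts, so at most $Ct^D$ values have norm at most $3t$.
Hence $\Pr(\|W_n\|\le3t)\le Ct^Dn^{-D/2}$.

Let $\tau$ be the first $n\ge N$ with $\|W_n\|\le t$.
The steps after $\tau$ are independent of the past.
Given $\tau<\infty$, Chebyshev's inequality shows that $\|W_{\tau+h}-W_\tau\|\le2t$ with probability at least $3/4$ for each integer $0\le h\le t^2$.
Counting the expected visits to the ball of radius $3t$, we get
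\begin{align}
\tfrac34t^2\Pr(\tau<\infty)&\le\sum_{n\ge N}\Pr(\|W_n\|\le3t)\notag\\
&\le Ct^DN^{1-D/2}.
\end{align}
Dividing by $t^2$ proves the lemma. $\square$

\medskip
We now prove Eq.~(\ref{eq:comparison}).
Fix an integer $l\ge0$ and put $t_k^2=1+2^{k+l+2}w(2^{k-l})$.
By Lemma~\ref{lem:hit}, the probability that $\|W_n\|\le t_k$ for some $n\ge2^k$ is at most
\begin{equation}\label{eq:series}
C\big[2^{-k}+2^{l+2}w(2^{k-l})\big]^{D/2-1}.
\end{equation}
The bracket is summable over $k\ge0$ by Lemma~\ref{lem:key}, and the exponent is at least $1$.
By the Borel--Cantelli lemma, almost surely for every $l$, only finitely many of these events occur.

If $r_N\lesssim1/N$, choose $l$ such that $r_N\le2^l/N$ for all large $N$.
For large $k$ and $2^k\le N<2^{k+1}$, we have $1/r_N\ge2^{k-l}$ and $\|W_N\|>t_k$.
Since $w(\lambda)/\lambda$ is nonincreasing,
\begin{equation}
r_Nw(1/r_N)\le\frac{w(2^{k-l})}{2^{k-l}}\le\frac{t_k^2}{4^{k+1}}\le\frac{\|W_N\|^2}{N^2}=\delta_N^2 .
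\end{equation}
Eq.~(\ref{eq:key}) now gives $e_N^2\le16\delta_N^2$. $\square$

\subsection{Degrees of freedom of an SCIC schedule}

\begin{lemma}\label{lem:dof}
If $\Id$ is SCIC, then $D\ge4$.
\end{lemma}

\noindent\textbf{Proof} (Lemma~\ref{lem:dof}):
The effects of each POVM sum to $I$.
Adding POVMs one at a time, we can therefore choose $J\subset\Idp$ with $|J|\le d^2-1$ whose effects still span the matrix space.
Let $U$ consist of the sequences $\bm i$ and $\bm i\cup(k)$ with $\bm i\in\Ids$.
Then $|U|\ge d^2+1$, because $|\Ids|\ge d^2$ and extending a longest member gives a new sequence.

Fix $\bm u\in U$, and let $\sigma$ be the true state after $\bm u$.
Effects with probability zero in $\sigma$ are supported on $\ker\sigma$, so they span at most $(d-1)^2$ dimensions.
In each POVM, one effect of positive probability is determined by $I$ and the other effects.
Thus
\begin{equation}
d^2\le1+(d-1)^2+\sum_{\bm j\in J}(m_{\bm u\cup\bm j}-1),
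\end{equation}
and the sum is at least $2d-2$.
For fixed $\bm j$, the sequences $\bm u\cup\bm j$ are distinct members of $\Id$.
Summing over $\bm u$ therefore gives $(2d-2)|U|\le|J|\,D$.
Hence $D\ge2(d^2+1)/(d+1)>3$. $\square$

\subsection{Proof of Eq.~(\ref{eq:comparison}) for $D=3$}

We use the {\L}ojasiewicz inequality in the form of Corollary~2.6.7 of Ref.~\cite{BCR}.
If $g$ and $h$ are continuous semialgebraic functions on a compact semialgebraic set, and $g$ vanishes wherever $h$ does, then $|g|^q\le b|h|$ for some integer $q\ge1$ and some $b>0$.

The set $\mathcal S$ is semialgebraic, and $e^2$ and $R$ are polynomials.
Let $R_0$ be the minimum of $R$ on $\{e=0\}$, so that $\varphi\le R_0$.
Apply the inequality to $g=\max\{R_0-R,0\}$ and $h=e^2$.
A point $\s$ attaining $\varphi(\lambda)$ has $e(\s)^2\le R_0/\lambda$, so
\begin{equation}
R_0-\varphi(\lambda)\le R_0-R(\s)\le(bR_0/\lambda)^{1/q}.
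\end{equation}
Hence $w(2^k)\le R_0-\varphi(2^{k-2})$ decays geometrically.
The bound (\ref{eq:series}) is then summable with exponent $1/2$ as well, and the rest of Appendix~\ref{app:comparison} applies unchanged. $\square$

\section{Proof of Theorem 3}\label{app:3}

\noindent\textbf{Proof} (Theorem~\ref{thm:3}):
For $0\le t\le1$, put $\s_t=(1-t)\sest+t\starget\in\mathcal S$.
Then $R(\s_t)=(1-t)^2R(\sest)$.
Since $\bm p$ is polynomial and $\mathcal S$ is compact, $\|\bm p(\s_t)-\bm p(\s_0)\|\le Kt$ with $K$ independent of $N$.
The right derivative of the objective (\ref{eq:objective}) along $\s_t$ is nonnegative at $t=0$, so
\begin{equation}
r_NR(\sest)\le K\|\bm p(\sest)-\bm f_N\|\le K(e_N+\delta_N).
\end{equation}
If $e_N\lesssim\delta_N$, this gives $R(\sest)\lesssim N\delta_N=\|W_N\|$.

By the Chung--Fuchs theorem \cite{CF,Durrett}, a centered random walk with finite variance in dimension at most two satisfies $\liminf\|W_N\|=0$ almost surely.
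So $\sest\to\starget$ along a subsequence.
Eq.~(\ref{eq:consistency}) then forces $\bm p(\starget)=\bm p_*$, contrary to the hypothesis. $\square$

\begin{thebibliography}{99}
\bibitem{Merkel} S.~T. Merkel \emph{et al.}, Self-consistent quantum process tomography, Phys. Rev. A \textbf{87}, 062119 (2013).
\bibitem{Stark} C.~Stark, Self-consistent tomography of the state-measurement Gram matrix, Phys. Rev. A \textbf{89}, 052109 (2014).
\bibitem{LGST} R.~Blume-Kohout, J.~K. Gamble, E.~Nielsen, J.~Mizrahi, J.~D. Sterk, and P.~Maunz, Robust, self-consistent, closed-form tomography of quantum logic gates on a trapped ion qubit, arXiv:1310.4492, Sec.~III.
\bibitem{GST} E.~Nielsen, J.~K. Gamble, K.~Rudinger, T.~Scholten, K.~Young, and R.~Blume-Kohout, Gate set tomography, arXiv:2009.07301.
\bibitem{SIT} T.~Sugiyama, S.~Imori, and F.~Tanaka, Reliable characterization for improving and validating accurate quantum operations, arXiv:1806.02696. Our statements about this work refer to the preprint with this title. See also their Self-consistent quantum tomography with regularization, Phys. Rev. A \textbf{103}, 062615 (2021).
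\bibitem{Tanaka} F.~Tanaka, Proof of consistency of the MLE in self-consistent quantum tomography (in Japanese), RIMS K\^oky\^uroku \textbf{2133}.
\bibitem{ItoTakeuchi} K.~Ito and T.~Takeuchi, The minimum value function for the Tikhonov regularization and its applications, arXiv:0910.4351.
\bibitem{DE} A.~Dvoretzky and P.~Erd\H{o}s, Some problems on random walk in space, in \emph{Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability} (1951), p.~353.
\bibitem{Kesten} H.~Kesten, Erickson's conjecture on the rate of escape of $d$-dimensional random walk, Trans. Amer. Math. Soc. \textbf{240}, 65 (1978).
\bibitem{Durrett} R.~Durrett, \emph{Probability: Theory and Examples}, 5th ed. (Cambridge University Press, 2019).
\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F. Roy, \emph{Real Algebraic Geometry} (Springer, 1998).
\bibitem{CF} K.~L. Chung and W.~H.~J. Fuchs, On the distribution of values of sums of random variables, Mem. Amer. Math. Soc. \textbf{6} (1951).
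\end{thebibliography}

\end{document}
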